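# LOWER BOUNDS ON THE ASYMPTOTIC RATE OF METHODS FOR METRICALLY REGULAR INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $F$ has closed graph and is globally metrically regular with a constant $\kappa$, and $f$ is Lipschitz with a constant $L<1/\kappa$, then the Lyusternik–Graves iteration solves $0\in f(x)+F(x)$ at the linear rate $\kappa L$. For every $\kappa L$ close enough to $1$, we construct $F$ and a random $f$, acting between spaces with polyhedral norms, on which any method using local information about $f$ is almost surely nearly as slow. In dimension $O(\ln\frac1{1-\kappa L})$, the asymptotic rate per evaluation is no better than $(\kappa L)^C$, with $C$ an absolute constant. In dimension $29$, the same holds with a logarithmic factor in the exponent. The function $f$ is strongly semi-smooth at one of the solutions, so the non-smooth Newton scheme admits quadratically convergent sequences. No such method can select them.

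**Key words.** generalized equation, metric regularity, Newton method, semi-smooth function, multivalued contraction, oracle complexity

**AMS subject classifications.** 49J52, 49J53, 90C30, 68Q17

## 1. Introduction

Let $X$ and $Y$ be finite-dimensional normed spaces, let $f:X\to Y$ be Lipschitz, and let $F:X\rightrightarrows Y$ have closed graph. We ask how fast one can solve the generalized equation

$$0\in f(x)+F(x).\tag{1.1}$$

Two schemes are standard. The first goes back to Lyusternik and Graves (see [7]):

$$0\in f(x_k)+F(x_{k+1}).\tag{1.2}$$

Suppose that $F$ is metrically regular with a constant $\kappa$ and that $f$ has a Lipschitz constant $L<1/\kappa$. If $x_{k+1}$ is a solution of (1.2) nearest to $x_k$, the iterates converge at the linear rate $\kappa L$. The second is the non-smooth Newton scheme

$$0\in f(x_k)+H_k(x_{k+1}-x_k)+F(x_{k+1}),\qquad H_k\in\partial f(x_k).\tag{1.3}$$

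It converges super-linearly when $f$ is semi-smooth at a solution $\bar x$ and the partial linearizations are strongly regular [10, 14].

Adly, Cibulka and Ngai [2, Theorem 4.3] proved that metric regularity is enough for (1.3) to admit a super-linearly convergent sequence. Their proof chooses $x_{k+1}$ by its distance to the unknown $\bar x$. In [2, Section 7] they ask how the "good" sequences can be characterized. Behind this lies an algorithmic question: under metric regularity, which rate can a method actually attain?

We show that, in the worst case, it is essentially the rate of (1.2). Let $\kappa=1$ and $L=1-\gamma$, with $\gamma>0$ small. We construct one mapping $F$ and a random function $f$ such that the points $x_k$ at which an arbitrary method evaluates $f$ almost surely satisfy

$$\liminf_{k\to\infty}\ d\big(x_k,(f+F)^{-1}(0)\big)^{1/k}\ \ge\ (\kappa L)^{\theta}.\tag{1.4}$$

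Here $\theta$ is an absolute constant in dimension $O(\ln(1/\gamma))$, and $\theta=O(\ln(1/\gamma))$ in dimension $29$ (Theorem 6.2). The method may be randomized, may know $F$ completely, and may use any local information about $f$. Yet every realization satisfies the assumptions of [2, Theorem 4.3], and (1.3) admits quadratically convergent sequences. The norms are polyhedral, the graph of $F$ is not convex, and semi-smoothness is asserted at $\bar x$ only.

For contractions in Hilbert space, lower bounds matching the Picard iteration are known, even for methods that use derivatives; see [11] and the references there. Such bounds need the dimension to grow as the contraction constant tends to $1$. In a fixed dimension, a fixed point can be computed at a rate depending on the dimension only. This holds for the Euclidean norm [15], the maximum norm [5], and all $\ell_p$-norms [8]. By [5], the same is true of (1.1) when $F^{-1}$ is single-valued and $Y$ has the maximum norm. So (1.4) separates metric regularity from strong regularity.

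Kummer [12] showed that Newton's method itself can fail for Lipschitz functions. Charisopoulos and Davis [4] obtain super-linear convergence to non-isolated solutions when semi-smoothness is uniform along the solution set. The computational complexity of Nadler's theorem [13], with the metric as part of the input, is studied in [16]. Estimate (1.4) is of a different kind: it concerns the whole infinite run on one problem in fixed normed spaces.

Hiding a solution at the end of a path is an idea from [3, 9]. The walks and the resampling argument of Section 3 follow Aaronson [1] and Zhang [17]. In Section 4 we place such paths at all scales inside a single function $f$. The main step is Section 5, where we construct a metrically regular $F$ that checks all these scales with only two evaluation points. Section 6 contains the lower bound and its consequences.

## 2. Mathematical background

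The maximum norm on a coordinate space is denoted by $|\cdot|$, and $d(x,\emptyset):=+\infty$. A mapping $F:X\rightrightarrows Y$ is *globally metrically regular* with a constant $\kappa$ if its graph is non-empty and

$$d(x,F^{-1}(v))\le\kappa\,d(v,F(x))\quad\text{for all }(x,v)\in X\times Y.$$

For (1.1), put

$$S:=(f+F)^{-1}(0),\qquad r(x):=d(0,f(x)+F(x)),\qquad \operatorname{err}(x):=\min\{d(x,S),r(x)\}.$$

The following statement is classical (compare [7] and [2, Theorem 6.2]).

**Proposition 2.1.** *Let $F$ have closed graph and be globally metrically regular with a constant $\kappa$. Let $f$ be Lipschitz with a constant $L<1/\kappa$. Start (1.2) in $\operatorname{dom}F$ and take $x_{k+1}$ nearest to $x_k$. Then $r(x_{k+1})\le\kappa L\,r(x_k)$, and $(x_k)$ converges to a point of $S$. Moreover, $f+F$ is globally metrically regular with the constant $\kappa/(1-\kappa L)$.*

*Proof.* We have $\|x_{k+1}-x_k\|\le\kappa\,r(x_k)$ and $r(x_{k+1})\le\|f(x_{k+1})-f(x_k)\|$. Summing the steps gives a limit in $S$ within $\kappa\,r(x_1)/(1-\kappa L)$ of the starting point $x_1$. For the last assertion, replace $f$ by $f-v$. $\square$

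By $\partial f$ we denote Clarke's generalized Jacobian [6]. We call $f$ *strongly semi-smooth at* $\bar x$ if it is directionally differentiable at $\bar x$ and there is $c>0$ such that, for $x$ near $\bar x$,

$$\|f(x)-f(\bar x)-H(x-\bar x)\|\le c\|x-\bar x\|^2\quad\text{whenever }H\in\partial f(x).\tag{2.1}$$

**Definition 2.2.** Fix $F$. A *method* assigns to each function $f$ a sequence $(x_k(f))_{k\ge1}$ in $X$, in such a way that $x_k(f)=x_k(\tilde f)$ whenever $f$ and $\tilde f$ coincide near each of $x_1(f),\dots,x_{k-1}(f)$. A *randomized method* is a method drawn at random independently of $f$. On the parametrized families below, each $x_k$ is assumed to be measurable.

Thus $x_k$ is the $k$th evaluation point, and one evaluation may return $f(x_k)$ together with any of its generalized derivatives. Computations involving $F$ are free. A method that reports other points as its estimates can evaluate them too, which at most doubles the count.

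## 3. Hidden paths

A *maze* with parameters $(d,m,N)$, where $m\le N$, is a directed graph with the following properties.

- Its vertices lie in $\{0,\dots,m\}^d$, and its edges are unit segments parallel to the axes.
- Each vertex has a *height* in $\{0,\dots,N\}$, and the origin is the only vertex of height $0$.
- Each edge raises the height by one, and each vertex of height less than $N$ has an outgoing edge.

A *path* starts at the origin and has $N$ edges. Its last vertex is its *exit*. The *random path* chooses each outgoing edge uniformly. Let $p_h$ be the largest probability of passing from one given vertex to another in $h$ steps, and put $\Lambda:=p_0+\dots+p_N$.

**Example 3.1.** (a) Take $d=4$ and $m=N$, and let each step increase one coordinate by one. The height is the sum of the coordinates. Stirling's formula for the largest multinomial coefficient gives $p_h=O(h^{-3/2})$. Hence $\Lambda$ is bounded independently of $N$.

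(b) Take $d=3\nu$, $m=1$ and $N=2(2^\nu-1)$. The even-numbered steps move the first $\nu$ coordinates along a fixed Hamiltonian path of $\{0,1\}^\nu$. The other coordinates form $\nu$ pairs. The odd-numbered steps visit these pairs cyclically and flip either coordinate of the current pair. The first $\nu$ coordinates and the parity of the sum of the others determine the height. Any $h$ consecutive steps contain flips in at least $\min\{\lfloor h/2\rfloor,\nu\}$ different pairs. So $p_h\le2^{-\min\{\lfloor h/2\rfloor,\nu\}}$ and $\Lambda\le6$.

**Lemma 3.2.** *Let points $v_1(P),\dots,v_n(P)\in\mathbb Z^d$ be assigned to each path $P$. Assume that $v_i(P)=v_i(P')$ whenever $P$ and $P'$ have the same edges at each of $v_1(P),\dots,v_{i-1}(P)$. Then the exit of the random path $P$ is among these points with probability at most $2\Lambda n/N$.*

*Proof.* Choose $l$ uniformly in $\{0,\dots,N-1\}$. Let $P'$ follow $P$ up to height $l$ and then continue independently. The pair $(P,P')$ is exchangeable. The *tail* of either path is the set of its vertices of height at least $l$. At any point outside both tails, the two paths have the same edges.

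Suppose that some $v_i(P)$ is the exit of $P$. Take the first $i$ for which $v_i(P)$ lies in one of the tails. Then $v_i(P)=v_i(P')$. So a point assigned to one of the two paths lies in the tail of the other. Given $P$, a fixed vertex of height $h$ lies in the tail of $P'$ with probability at most $N^{-1}\sum_{l\le h}p_{h-l}\le\Lambda/N$. The union bound and symmetry finish the proof. $\square$

The *colour* of an edge is the pair consisting of its axis and the parity of its smaller coordinate along that axis. There are $2d$ colours. We need two elementary facts, both in the maximum norm. Distinct edges of one colour are at distance at least $1$. An edge at distance less than $1/2$ from a point contains the grid point obtained by rounding the coordinates of that point.

## 4. The single-valued part

**Standing assumptions.** A maze is fixed, $K:=2000$, $0<\gamma\le1/(KN)$, and $L:=1-\gamma$. We put

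$$M:=Km,\qquad \sigma:=\frac1{8M},\qquad u_j:=\sigma^{2j},\qquad s_j:=100\,u_j\qquad(j\ge1).$$

The index $j$ is called the *level*.

**Words and addresses.** A *word* $g=(g_1,\dots,g_j)$ has letters in $\{0,\dots,M\}^d$. Put $o(g):=\sum_i u_ig_i$ and $o'(g):=\sum_i\sigma^ig_i$, and define cubes in $\mathbb R^d$ by

$$D(g):=\{\xi:|\xi-o(g)|\le u_j/4\},\qquad D'(g):=\{t:|t-o'(g)|\le\sigma^j/3\}.$$

For the empty word, both sets are $\mathbb R^d$. In each family, the cubes of different words of equal length are disjoint, and extending a word gives a sub-cube.

The *address* of $\xi$ is the longest word, possibly infinite, whose cubes $D$ contain $\xi$. The address of $t$ is defined in the same way from $D'$. Let $\mathcal T$ be the compact set of those $t$ whose address is infinite. If $t\in\mathcal T\cap D'(g)$ and $g$ has length $j\ge1$, then $|t-o'(g)|\le\sigma^j/7$.

**The random data.** Let $\omega=(P_{j,B})$ be a family of independent random paths, indexed by $j\ge1$ and $B\subset\{1,\dots,j-1\}$. To each word $g$ we attach a set $B(g)$ and a path $P(g)$, starting with $B(\emptyset):=\emptyset$. If $g$ has length $j-1$, put $P(g):=P_{j,B(g)}$ and

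$$B(g,g_j):=\begin{cases}B(g)\cup\{j\}&\text{if }g_j/K\text{ is the exit of }P(g),\\ B(g)&\text{otherwise.}\end{cases}$$

Exactly one $\bar t\in\mathcal T$ has an address whose prefix $\bar g^j$ of length $j$ satisfies $B(\bar g^j)=\{1,\dots,j\}$ for every $j$. Let $w_j(t)$ equal $0$ if $|t-o'(\bar g^j)|\le\sigma^j/4$, equal $1$ if $|t-o'(\bar g^j)|\ge\sigma^j/3$, and be affine in this distance in between. Its Lipschitz constant is $12\sigma^{-j}$. For $t\in\mathcal T$, the sequence $(w_j(t))_j$ takes values in $\{0,1\}$ and is non-decreasing. Its $j$th term vanishes exactly when $t\in D'(\bar g^j)$.

**The function.** Let $\psi:[0,\infty]\to[0,1]$ equal $1-l/800$ within distance $1/4$ of each $l\in\{0,\dots,800\}$, be affine between these intervals, and vanish beyond them. Let $E_\alpha(P)$ be the union of the edges of $P$ of colour $\alpha$. For a word $g$ of length $j-1$, define $\varphi_g:\mathbb R^d\to\mathbb R^{2d}$ by

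$$\varphi_g(\xi)_\alpha:=s_j\,\psi\Big(d\big((\xi-o(g))/u_j,\ K E_\alpha(P(g))\big)\Big).$$

This function is Lipschitz with the constant $1/4$. It vanishes for $|\xi-o(g)|\ge2Mu_j$, and in particular outside $D(g)$. The distance from an integer point to $KE_\alpha$ is an integer or $+\infty$. Hence $\varphi_g$ is constant on each cube $D(g,g_j)$, and its components there lie in $(s_j/800)\mathbb Z$.

Let $\iota(g)$ be the position of the first non-zero letter of $g$. If there is none, let $\iota(g)$ be the length of $g$ plus one. Put

$$q_0(t):=\sum_{j\ge1}s_jw_j(t),\qquad q(\xi,t):=\sum_g w_{\iota(g)}(t)\,\varphi_g(\xi),$$

where the second sum runs over all finite words.

Let $Z$ consist of the points $z=(b_0,b_1,\xi_1,b_2,\xi_2)$ with $b_0\in\mathbb R$, $b_1,b_2\in\mathbb R^{2d}$ and $\xi_1,\xi_2\in\mathbb R^d$. Put $X:=Z\times\mathbb R^d$, with

$$\|z\|:=\max\{|b_0|,\ |b_1|+|\xi_1|,\ |b_2|+|\xi_2|\},\qquad\|(z,t)\|:=\|z\|+|t|.$$

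Let $Y:=\mathbb R\times\mathbb R^{2d}\times\mathbb R^{2d}$ carry the maximum norm. Then $\dim X=7d+1$ and $\dim Y=4d+1$. Finally, define

$$f_\omega(z,t):=\big(Lb_0+q_0(t),\ Lb_1+q(\xi_1,t),\ Lb_2+q(\xi_2,t)\big).$$

**Lemma 4.1.** *Each $f_\omega$ is Lipschitz with the constant $L$. At any point $\bar x$ with $\xi_1=\xi_2=0$ and $t=\bar t$, it is Fréchet differentiable and satisfies (2.1) for all $x\in X$.*

*Proof.* The function $\varphi_g$ is constant on the cubes $D(g,g_j)$, and these cubes contain the supports of the terms belonging to all extensions of $g$. So, in a partial sum of $q(\cdot,t)$, at most one term has a non-zero derivative at almost every point. Hence $q(\cdot,t)$ is Lipschitz with the constant $1/4$. In the variable $t$, both $q_0$ and $q$ are Lipschitz with the constant $\sum_j12\sigma^{-j}s_j<1/4$. As $L\ge1/4$, the first assertion follows.

Suppose that $\varrho:=|t-\bar t|>0$, and let $i\ge1$ be least with $\sigma^i\le10\varrho$. For $l<i$ we have $|t-o'(\bar g^l)|<\sigma^l/10+\sigma^l/7<\sigma^l/4$, so $w_l=0$ near $t$. Only the words with $\iota(g)\ge i$ remain, and these begin with $i-1$ zeros. Therefore, near $t$:

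- $q_0$ and $q$ are bounded by $2s_i$;
- they are Lipschitz in $t$ with the constant $2400\sigma^i$;
- $q$ vanishes for $|\xi|>2Mu_i$.

Let $R(x):=f_\omega(x)-L(b_0,b_1,b_2)$. We obtain $\|R(x)\|\le2s_i$ and, wherever the derivative exists,

$$\|R'(x)(x-\bar x)\|\le Mu_i/2+2400\sigma^i\varrho.$$

Both bounds are at most a constant multiple of $\varrho^2$. The first one also shows that $R=0$ and $R'=0$ wherever $t=\bar t$. This proves (2.1) for $H=f'_\omega(x)$. Taking limits and convex hulls gives it for every $H\in\partial f_\omega(x)$. $\square$

**Lemma 4.2.** *Let $t\in\mathcal T$ and $j\ge1$.*

(i) *The number $q_0(t)/s_j$ is within $0.01$ of an integer, which is odd if and only if $w_j(t)=1$.*

(ii) *Let $g$ have length $j-1$, let $e$ be an edge of the maze of colour $\alpha$, and let $\xi$ be within $u_j/4$ of $o(g)+Ku_je$. Then $q(\xi,t)_\alpha/s_j$ is within $0.01$ of an integer, which is odd if and only if $w_{\iota(g)}(t)=1$ and $e$ belongs to $P(g)$.*

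*Proof.* A level $l<j$ contributes an element of $(s_l/800)\mathbb Z\subset2s_j\mathbb Z$. The levels $l>j$ together contribute at most $0.01s_j$. This gives (i). In (ii), the argument of $\psi$ at level $j$ is at most $1/4$ if $e$ belongs to $P(g)$, and at least $K-1/4$ otherwise. $\square$

A point $x\in X$ has three addresses, those of $\xi_1$, $\xi_2$ and $t$. An address with a prefix $g$ of length $j-1$ *consults* $P(g)$ at the following grid point. For $\xi_p$ it is the rounding of $(\xi_p-o(g))/(Ku_j)$. For $t$ it is the rounding of $g_j/K$, where $g_j$ is the next letter, or the origin if there is no next letter.

**Lemma 4.3.** *Let $\omega$ and $\tilde\omega$ differ in finitely many paths. Suppose that each path consulted by an address of $x$ under $\omega$ has, at the corresponding grid point, the same edges in both families. Then $f_\omega=f_{\tilde\omega}$ near $x$.*

*Proof.* The edges of a path at a point show whether that point is the exit. By induction, all prefixes of the three addresses have the same sets $B$ under $\omega$ and $\tilde\omega$.

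Let $n$ bound the levels of the paths that differ. There are finitely many cubes of words of length at most $n$, and they are closed. So, for $x'$ near $x$, the addresses of $x'$ cut to length $n$ are prefixes of those of $x$. Hence the addresses of $x'$ also have the same sets $B$ in both families, at every level. This determines all the weights $w_j$ and all the terms $\varphi_g$ of levels above $n$.

For each of the finitely many other terms, only the edges at distance less than $1/2$ from $(\xi_p-o(g))/(Ku_j)$ matter near $x$, because $800<K/2$. These edges contain the consulted grid point. $\square$

## 5. The set-valued part

**Theorem 5.1.** *There is a mapping $F:X\rightrightarrows Y$, independent of $\omega$, which has closed graph and is globally metrically regular with the constant $1$. The set $F(z,t)$ is empty for $t\notin\mathcal T$ and does not depend on $t\in\mathcal T$. For every $\omega$ and every $J\ge 1$, the inequality*

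$$d(0,f_\omega(x)+F(x))<s_J/4$$

*implies that, for each $j\le J$, one of the following holds:*

(a) *$w_j(t)=0$ and $|\xi_1|,|\xi_2|\le u_j/8$;*

(b) *$w_j(t)=1$, and $\xi_1$ or $\xi_2$ is within $u_j/8$ of $o(g)$ for a word $g$ of length $j$ with $j\in B(g)$.*

The idea is to regard metric regularity as a pursuit game: an opponent moves $y$, and we must follow with $z$ at no greater speed. We read the vector $y_p-Lb_p$ as a claim about $q(\xi_p,t)$. One point $\xi_p$ follows the claimed path. The other stays where a claim is impossible for every $\omega$, and slows the change of that claim by the factor $\gamma$. When the first point is misled, it has found an impossible claim of its own, and the two exchange roles.

*Proof.* **Step 1: reduction to finitely many levels.** Call $W\subset Z\times Y$ *liftable* if, for any $(z,y)\in W$ and $y'\in Y$, there is $z'$ with $(z',y')\in W$ and $\|z'-z\|\le\|y'-y\|$. Unions and closures of liftable sets are liftable. By compactness, so is the intersection of a decreasing sequence of closed liftable sets.

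Let $\Sigma_n$ consist of the pairs $(z,y)$ with the following property: for all $\omega$, all $t\in\mathcal T$ and all $J\le n$, the inequality $\|f_\omega(z,t)-y\|<s_J/4$ implies (a) or (b) for each $j\le J$. The sets $\Sigma_n$ are closed and decreasing. The same is therefore true of their largest liftable subsets $W_n$.

We shall show that each $W_n$ contains the pair $z=0$, $y=(s_1/2,0,0)$. Then $W:=\bigcap_nW_n$ is non-empty, closed and liftable, and the theorem holds with

$$F(z,t):=\{-y:(z,y)\in W\}\quad\text{for }t\in\mathcal T.$$

Fix $n$. Let $y=(y_0,y_1,y_2)$ move with unit speed along a polygonal line starting at $(s_1/2,0,0)$. We describe a strategy that moves $z$ from $0$ with speed at most $1$, uses only the past of $y$, and keeps $(z,y)$ in $\Sigma_n$. Any polygonal line can be continued by a segment. So the set of all pairs reached by this strategy is liftable, which is what we need.

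**Step 2: the strategy.** Put $c_p:=y_p-Lb_p$ for $p=0,1,2$. Then

$$\|f_\omega(z,t)-y\|=\max\{|c_0-q_0(t)|,\ |c_1-q(\xi_1,t)|,\ |c_2-q(\xi_2,t)|\}.\tag{5.1}$$

A number $c$ is *odd at level $i$* if $c/s_i\in[1/2,3/2)+2\mathbb Z$, and *even* otherwise. We call $\xi_1$ and $\xi_2$ *probes*. Probe $p$ *sees* an edge of colour $\alpha$ at level $i$ if $(c_p)_\alpha$ is odd at level $i$.

The strategy keeps a current level $j\in\{1,\dots,n+1\}$ and calls one probe the *runner* and the other the *holder*. For each $i<j$ it keeps a *record*, which is one of the following assertions.

- A *skip record* asserts that $c_0$ is even at level $i$. It is made when both probes are at $0$.
- An *exit record* asserts that a specified probe sees a specified edge $e$ at level $i$, where $e$ ends at a vertex $v$ of height $N$. It is made when this probe is at $o(g,Kv)$, with $g$ of length $i-1$.

The skip records come first. After them there may be a *flag* at a level $k\le j$, which asserts that $c_0$ is odd at level $k$.

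The motion is a sequence of moves. Below, $g$ denotes the first $j-1$ letters of the runner's address.

- (M1) Both probes go straight to $0$ in time $2Mu_j$, while $b_1$ and $b_2$ stay fixed.
- (M2) The runner goes straight to $o(g)$ in time $2Mu_j$.
- (M3) The runner advances by $u_j$ along $o(g)+Ku_je$ in time $u_j$, where $e$ is its current edge.
- (M4) The runner rests for time $u_n$. This move is made, in place of (M2), when $j=n+1$.

In all moves, $b_0$ has the velocity of $y_0$. In (M2)–(M4), the runner's $b_p$ and the holder's $\xi_p$ stay fixed, and the holder's $b_p$ has the velocity of its $y_p$.

After each move, the first applicable rule below is used.

- (R1) A skip record or the flag has become false. Let $i$ be the least such level. Delete the flag and the records of levels $\ge i$, put $j:=i$, and make (M1).
- (R2) An exit record has become false, or the last move was (M3) and the runner no longer sees its current edge at level $j$. Let $i$ be the least such level. The probe concerned becomes the holder. Delete the records of levels $\ge i$, put $j:=i$, and make (M2).
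- (R3) The last move was (M1). Let $k\in\{j,\dots,n\}$ be the least level at which $c_0$ is odd, and set the flag there. If there is none, put $k:=n+1$. Make skip records for $j,\dots,k-1$, put $j:=k$, take probe $1$ as the runner, and make (M2).
- (R4) The last move was (M4), or it was (M3) and ended inside an edge. Repeat it.
- (R5) The runner is at a vertex of height $N$. Make the exit record for the edge just traversed, increase $j$ by one, and make (M2).
- (R6) The runner is at another vertex and sees an outgoing edge at level $j$. Make (M3) along the first such edge in a fixed order.
- (R7) The runner sees no outgoing edge. The probes exchange roles, and the new runner makes (M2).

We start as if (R1) had just been applied with $i=1$. An application of (R1), (R2) or (R7) is called an *alarm*. Its level is the new value of $j$.

Every move lasts at least $u_n$, so the strategy is defined for all times. Between moves, each probe is at a point $o(g)$ with $g$ of length $n$. A move at level $j$ changes only the letters in positions $\ge j$, and so displaces a probe by at most $2Mu_j$. This has the following consequences.

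- The speed of $z$ is at most $1$.
- While a record of level $i$ exists, the probes concerned stay within $2Mu_{i+1}\le u_i/8$ of the place where it was made.
- While the flag is at level $k$, both addresses begin with $k-1$ zeros.

Each $c_p$ has speed at most $1$. The speed of $c_0$ is at most $\gamma$, and so is that of the holder's $c_p$ in (M2)–(M4). Since $2Mu_{i+1}\le u_i$ and $\gamma M\le1$,

$$\text{a number monitored at level }i\text{ changes by at most }0.02\,s_i\text{ during one move.}\tag{5.2}$$

Here the monitored numbers are those in the records, the one in the flag, and the one for the current edge in (M3).

**Step 3: an alarm keeps the residual large.** After an alarm (R1), put $\delta:=\inf|c_0-q_0(t)|$. After an alarm (R2) or (R7), with the holder $p$, put

$$\delta:=\inf\max\{|c_0-q_0(t)|,\ |c_p-q(\xi_p,t)|\}.$$

Both infima are over all $\omega$ and all $t\in\mathcal T$. We claim that $\delta\ge0.4s_i$ at the moment of an alarm of level $i$.

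In (R1) and (R2), a monitored number has changed its parity at level $i$. By (5.2), it is within $0.02s_i$ of $(\mathbb Z+\frac12)s_i$. By Lemma 4.2, the corresponding component of $q_0$ or $q$ is within $0.01s_i$ of $s_i\mathbb Z$. This proves the claim in these cases, and also at the start.

In (R7), suppose that both differences are less than $0.4s_i$ for some $\omega$ and $t$. The flag, at a level $k\le i$, is true. So $w_k(t)=1$ by Lemma 4.2(i). Let $g$ be the first $i-1$ letters of the new holder's address. Since $\iota(g)\ge k$, we have $w_{\iota(g)}(t)=1$. By Lemma 4.2(ii), the edges that this probe sees at its vertex are exactly those of $P(g)$. That vertex is the origin or the end of an edge that the probe sees, so it lies on $P(g)$. Its height is less than $N$, so the probe sees an outgoing edge. This contradiction proves the claim.

Consider the period from an alarm of level $i$ until the next alarm or until $j=n+1$. During it we have $j\ge i$, and its length is at most

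$$2Mu_i+\sum_{l\ge i}(2M+KN)u_l\le8KNu_i.$$

In this period $\delta$ changes with speed at most $\gamma$, so it loses at most $8u_i=0.08s_i$. By (5.1), whenever the current level satisfies $j\le n$,

$$\|f_\omega(z,t)-y\|\ge s_j/4\quad\text{for all }\omega\text{ and all }t\in\mathcal T.\tag{5.3}$$

**Step 4: the pair stays in $\Sigma_n$.** Suppose that $\|f_\omega(z,t)-y\|<s_J/4$ at some moment, where $J\le n$ and $t\in\mathcal T$. By (5.3), the current level exceeds $J$. So each level $i\le J$ has a record, which was true at the start of the current move. By (5.1) and (5.2), the corresponding component of $q_0$ or $q$ is within $0.27s_i$ of a number with the recorded parity. The integer in Lemma 4.2 therefore has this parity.

For a skip record, this gives $w_i(t)=0$, and (a) holds. For an exit record, it gives $w_{\iota(g)}(t)=1$ and shows that $e$ belongs to $P(g)$. Then $w_i(t)=1$, the vertex $v$ is the exit of $P(g)$, and (b) holds with the word $(g,Kv)$. $\square$

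## 6. Rate of convergence of an arbitrary method

We now consider (1.1) with $f=f_\omega$ and with $F$ from Theorem 5.1.

**Theorem 6.1.** *Put $\beta:=2^{-14}/(6\Lambda)$ and assume that $\beta N\ge4$. For every method, randomized or not, and every $J\ge1$, with probability at least $1-2^{-J}$ we have*

$$\operatorname{err}(x_k)\ge\sigma^{2J}/8\quad\text{for all }k\le\beta NJ/12.$$

*Proof.* By conditioning on its random choices, we may assume that the method is deterministic.

Suppose that $\operatorname{err}(x)<u_J/8$. Then Theorem 5.1 applies to a point within $u_J/8$ of $x$. So, for each $j\le J$, one of the three addresses of $x$ has a prefix $g$ of length $j$ with $j\in B(g)$. It is the address of $t$ in case (a), and that of a probe in case (b). Consequently, some prefix $g$ of one of these addresses satisfies $B(g)=A$, where $A\subset\{1,\dots,J\}$ has at least $J/3$ elements. We then say that $x$ *reaches* $A$.

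Fix such a set $A=\{j_1<\dots<j_a\}$. Put

$$A_l:=\{j_1,\dots,j_l\},\qquad Q_l:=P_{j_l,A_{l-1}},$$

and condition on all paths other than $Q_1,\dots,Q_a$. Let $T_l$ be the first $k$ for which $x_k$ reaches $A_l$. Then $1=T_0\le T_1\le\dots\le T_a$. Put $n_l:=T_l-T_{l-1}+1$, with $n_l:=\infty$ if $T_l=\infty$.

A point that does not reach $A_l$ consults none of $Q_{l+1},\dots,Q_a$, and whether it reaches $A_l$ does not depend on these paths. By Lemma 4.3, the index $T_l$ and the points $x_k$ with $k\le T_l$ depend only on $Q_1,\dots,Q_l$.

Now fix all paths except $Q_l$, and suppose that $T_{l-1}<\infty$. Each $x_k$ with $k\ge T_{l-1}$ consults $Q_l$ at no more than three grid points. List these points in order, using the origin to fill each triple. By Lemma 4.3, this list satisfies the assumption of Lemma 3.2. The triple of $x_{T_l}$ contains the exit of $Q_l$. Hence

$$\Pr\big[n_l\le\beta N\mid Q_1,\dots,Q_{l-1}\big]\le6\Lambda\beta=2^{-14}.\tag{6.1}$$

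If $T_a\le\beta NJ/12$, then

$$n_1+\dots+n_a\le T_a+a\le\beta Na/2.$$

So at least $a/2$ of the numbers $n_l$ are at most $\beta N$. By (6.1) and successive conditioning, this has probability at most

$$2^a\,(2^{-14})^{a/2}=2^{-6a}\le2^{-2J}.$$

There are at most $2^J$ sets $A$, which finishes the proof. $\square$

**Theorem 6.2.** *There are absolute constants $C>0$ and $\gamma_0\in(0,1)$ with the following property. Let $\gamma\in(0,\gamma_0]$ and $L:=1-\gamma$. Then there exist spaces $X$ and $Y$ with polyhedral norms, a mapping $F:X\rightrightarrows Y$, and a random function $f:X\to Y$ such that:*

(i) *$F$ has closed graph and is globally metrically regular with the constant $1$;*

(ii) *every realization of $f$ is Lipschitz with the constant $L$, and is Fréchet differentiable and strongly semi-smooth at some solution $\bar x$ of (1.1);*

(iii) *every method, randomized or not, almost surely satisfies*

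$$\liminf_{k\to\infty}\operatorname{err}(x_k)^{1/k}\ge L^\theta.$$

*Either of the following can be arranged:*

(a) *$\dim X=29$, $\dim Y=17$ and $\theta=C\ln(1/\gamma)$;*

(b) *$\dim X,\dim Y\le C\ln(1/\gamma)$ and $\theta=C$.*

*Proof.* Take the maze from Example 3.1(a) or (b), respectively, with the largest admissible $N\le1/(K\gamma)$. In both cases $\beta$ is bounded below by an absolute constant. For small $\gamma_0$ we have $N\ge1/(3K\gamma)$ and $\beta N\ge4$. The dimensions are as stated, and (i) is part of Theorem 5.1.

Apply Proposition 2.1 on $Z$ to $f_\omega(\cdot,\bar t)$ and $F(\cdot,\bar t)$. This gives a solution $\bar x=(\bar z,\bar t)$. All the weights $w_j$ vanish at $\bar t$, so alternative (a) of Theorem 5.1 holds at every level. Hence $\bar\xi_1=\bar\xi_2=0$, and Lemma 4.1 yields (ii).

By the Borel–Cantelli lemma, the conclusion of Theorem 6.1 almost surely holds for all large $J$. Taking $J=\lceil12k/(\beta N)\rceil$, we obtain

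$$\liminf_{k\to\infty}\operatorname{err}(x_k)^{1/k}\ge\sigma^{24/(\beta N)}\ge\exp\Big(-\frac{72K}{\beta}\,\gamma\ln(8Km)\Big).$$

In case (a) we have $8Km\le8/\gamma$, and in case (b) we have $m=1$. Since $e^{-\gamma}\ge L$, assertion (iii) follows. $\square$

**Corollary 6.3.** *For every realization of $f$ in Theorem 6.2, the mapping $f+F$ and all the partial linearizations $f(x)+H(\cdot-x)+F$, with $x\in X$ and $H\in\partial f(x)$, are globally metrically regular with the constant $1/\gamma$. For any starting point near $\bar x$ and any choice of the operators $H_k$, the scheme (1.3) admits a sequence converging quadratically to $\bar x$. Nevertheless, every method has probability zero of converging super-linearly to a solution.*

*Proof.* Each $H\in\partial f(x)$ has norm at most $L$, so the first assertion follows from Proposition 2.1. Since $-f(\bar x)\in F(\bar x)$, the inclusion (1.3) has a solution with

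$$\|x_{k+1}-\bar x\|\le\gamma^{-1}\|f(x_k)+H_k(\bar x-x_k)-f(\bar x)\|\le c\gamma^{-1}\|x_k-\bar x\|^2.$$

The last assertion follows from Theorem 6.2(iii). $\square$

**Corollary 6.4.** *With $X$, $L$ and $\theta$ as in Theorem 6.2, there is a random mapping $\Psi:X\rightrightarrows X$ with non-empty closed values which is Lipschitz with the constant $L$ in the Pompeiu–Hausdorff distance and has the following property. Any procedure that chooses $x_k$ from the sets $\Psi(x_1),\dots,\Psi(x_{k-1})$ almost surely satisfies*

$$\liminf_{k\to\infty}d(x_k,\operatorname{Fix}\Psi)^{1/k}\ge L^\theta.$$

*Proof.* Put $\Psi(x):=F^{-1}(-f(x))$. Its Lipschitz property follows from Theorem 6.2(i) and (ii), and its set of fixed points is $S$. Since $\Psi(x)$ is determined by $f(x)$, such a procedure is a method in the sense of Definition 2.2. $\square$

**Remark 6.5.** (i) For any countable family of methods, a single function $f$ satisfies Theorem 6.2(iii) for all of them. The family may contain each of countably many programs started at each rational point. So starting arbitrarily close to $\bar x$ does not improve the rate.

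(ii) Theorem 6.1 also bounds the cost of a given accuracy. For small $\varepsilon$, reaching $\operatorname{err}(x_k)\le\varepsilon$ with probability at least $1/2$ takes $\Omega(\gamma^{-1}\ln(1/\varepsilon))$ evaluations in case (b). This matches Proposition 2.1 up to an absolute constant. In case (a), the bound is smaller by a factor of order $\ln(1/\gamma)$.

(iii) If $F^{-1}$ were single-valued, then $y\mapsto f(F^{-1}(-y))$ would be a contraction in the maximum norm. Applying [5] on an invariant cube, and doubling the number of required digits repeatedly, would give a linear rate depending only on $\dim Y$. In case (a), by contrast, the lower bound $L^\theta$ tends to $1$ as $\gamma\to0$.

## 7. Concluding remarks

Under metric regularity, the existence of a fast Newton sequence does not imply the existence of a fast method. In our examples, no rule based on $F$ and on local information about $f$ at the evaluated points can select the good sequences of [2]. In the worst case, the elementary iteration (1.2) is optimal up to a constant factor in the number of evaluations, once the dimension is logarithmic in $1/(1-\kappa L)$.

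Several questions are not settled here. In a fixed dimension, our bound and Proposition 2.1 differ by a logarithmic factor in the exponent. The constants $C$ and $1/\gamma_0$ are large, and we have not tried to reduce them. The construction gives nothing for functions that are semi-smooth at every point. It also relies on a non-convex graph, so it leaves open the optimal rate in the setting of Graves, where $F$ is a linear surjection between arbitrary finite-dimensional normed spaces.
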